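# The information matrix of linear and partial functional linear regression with known log-concave errors: every design, up to a logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the error density has an edge, as the exponential and uniform densities do, the Fisher information is infinite and the Cramér–Rao bound is void. We find a matrix that replaces it. Consider a linear model, such as a partial functional linear model after principal component truncation, with any $n\times d$ design of full column rank and independent errors from a known log-concave density. The composite quantile information of the errors defines a function $\mathcal I$, and the equations $M=\sum_i\mathcal I(r_i)x_ix_i^{\mathrm T}$, $r_i^2=x_i^{\mathrm T}M^{-1}x_i$ have a unique solution. We prove that the minimax mean squared error of every linear functional $v$ equals $v^{\mathrm T}M^{-1}v$ up to a factor $C\log(2d)$, with $C$ absolute. For power-type edges, $M$ is comparable to the matrix defined by the Lewis weights of the design. For exponential errors, the upper bound holds without the logarithm, and the logarithm in the lower bound is necessary. The same equations give, up to a logarithm, the risk in the untruncated functional model under a known Gaussian prior on the slope function.

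**Keywords:** partial functional linear regression, weighted composite quantile regression, non-regular errors, minimax risk, Lewis weights

**MSC 2020:** 62J05, 62C20, 62R10

## 1 Introduction

Many regression problems involve a curve together with several scalar covariates. The partial functional linear regression model of Shin [1] describes them by

$$Y=Z^{\mathrm T}\theta+\int_0^1X(t)\beta(t)\,\mathrm dt+\varepsilon,\tag{1}$$

where $\theta\in\mathbb R^p$, the predictor $X$ and the slope $\beta$ lie in $L^2[0,1]$, and $\varepsilon$ is independent of $(Z,X)$. Functional principal component analysis (FPCA) replaces $X$ by $m$ scores [1,2]. This leaves a linear model with $d=p+m$ coefficients.

For non-normal errors, least squares can be improved. Zou and Yuan [3] combined several quantile regressions, and Jiang et al. [4] studied weighted composite quantile regression (WCQR). Cao and Sun [5] applied WCQR to model (1), with weights estimated from residuals. Feng et al. [6] found the best convex loss, and Tu et al. [7] studied rank regression with optimal scores. These results are on the root-$n$ scale.

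The clear gains reported in [5], however, occur for errors that are bounded on one side. For exponential errors, Table 4 of [5] shows the WCQR standard deviation falling from 0.0484 to 0.0157 as $n$ grows from 100 to 400. That of least squares is only halved. This law has infinite Fisher information, so classical theory does not say how large the gain can be, or how it depends on the curves and on $m$.

Non-regular models of fixed dimension are treated by Ibragimov and Has'minskii [8], Smith [9], and Chernozhukov and Hong [10]. Lin et al. [11] proposed a Hellinger information, based on two-point lower bounds, for comparing designs. Reiß and Selk [12] obtained optimal rates for functionals of a boundary curve. Yi and Neykov [13] analysed the Chebyshev estimator under uniform errors, and Compton and Schramm [14] studied finite-sample adaptation to unknown noise. For Gaussian designs with $d$ proportional to $n$, Bean et al. [15] and Barbier et al. [16] derived scalar fixed-point equations involving the Fisher information of a Gaussian-smoothed error. Gupta et al. [17] used that information for location estimation.

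Principal component scores need be neither Gaussian nor independent. We know of no result that determines the risk of a given coefficient under non-regular errors for a general design of growing dimension. This paper gives one, for a known log-concave error density. It makes three contributions.

(I) For every design of full rank, we construct a matrix whose inverse gives the minimax risk of every linear functional, up to a factor $C\log(2d)$. The result is non-asymptotic and needs no condition on leverages.

(II) For power-type edges, we identify this matrix, up to constants, through the Lewis weights [18,19] of the design. For exponential errors, we show that the ratio of the risk to the formula lies between $c/\log(2d)$ and $C$, and that neither order can be improved.

(III) We obtain the corresponding result for model (1) without truncation, when the risk is averaged over a known Gaussian prior on $\beta$.

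Section 2 defines the matrix and the estimator, and Section 3 states the theorems. Section 4 discusses computation. Sections 5 and 6 give examples and the application to model (1), and Section 7 concludes. The proofs are in the Appendix.

## 2 Method and main results

We condition on the covariates and study

$$Y_i=x_i^{\mathrm T}\vartheta+\varepsilon_i,\qquad i=1,\dots,n,\qquad\vartheta\in\mathbb R^d.\tag{2}$$

If $\beta$ lies in the span of the retained eigenfunctions, model (1) has this form, with $x_i$ consisting of $Z_i$ and the scores of $X_i$.

To cover the untruncated model later, we allow some coordinates of $\vartheta$ to be independent $N(0,1)$ variables, independent of the errors. Let $M_0$ be the diagonal matrix with entry 1 for these coordinates and 0 for the others. For a matrix $Q\succeq0$, define

$$R(Q)=\inf_{\hat\vartheta}\sup E(\hat\vartheta-\vartheta)^{\mathrm T}Q(\hat\vartheta-\vartheta),\qquad R(v)=R(vv^{\mathrm T}).$$

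The supremum is over the non-random coordinates, and estimators may be randomized. When $M_0=0$, this is the ordinary minimax risk.

Let $F$ and $f$ be the distribution function and density of the errors, and let $c_\tau=F^{-1}(\tau)$. Put

$$s(\tau)=\frac{\min(\tau,1-\tau)}{f(c_\tau)},\qquad\sigma=s(1/2),\qquad\mathcal I(t)=\int_0^1\frac{\mathrm d\tau}{\max\{t,s(\tau)\}^2}\quad(0<t\le\sigma).\tag{3}$$

Set $\mathcal I(t)=\sigma^{-2}$ for $t>\sigma$, and write $\Phi(t)=t^2\mathcal I(t)$.

The integral of $s^{-2}$ over a dyadic band of levels near $\tau$ is of order $f(c_\tau)^2/\{\tau(1-\tau)\}$. This is the information of one quantile regression. Thus $\mathcal I(t)$ adds up the information of dyadic quantile levels, discounting those that require a resolution finer than $t$.

The resolution available at observation $i$ is the uncertainty of its own fitted value. This leads to the equations

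$$M=M_0+\sum_{i=1}^n\mathcal I(r_i)x_ix_i^{\mathrm T},\qquad r_i^2=x_i^{\mathrm T}M^{-1}x_i,\qquad r_i>0.\tag{4}$$

Our main result is that $M$ plays the role of the information matrix. Write $w_i=\Phi(r_i)$. Since $M\succeq\mathcal I(r_i)x_ix_i^{\mathrm T}$, we have $w_i\le1$ and $r_i\le\sigma$.

To define an estimator, let $K=2\log(4d)$ and

$$\nu_i=C_2Kr_i\ \text{ if }Kw_i\le c_0,\qquad\nu_i=\sigma(C_1Kw_i)^{1/2}\ \text{ otherwise}.\tag{5}$$

The absolute constants $c_0,C_1,C_2$ are fixed in Appendix C. Draw independent standard normal variables $\xi_i$. Let $F_i$ be the distribution function of $\varepsilon_i+\nu_i\xi_i$, and let $e^{-\ell_i}$ be its density. Define

$$\mathcal L_n(\vartheta)=\sum_{i=1}^n\ell_i(Y_i+\nu_i\xi_i-x_i^{\mathrm T}\vartheta)+\tfrac12\vartheta^{\mathrm T}M_0\vartheta,\qquad\hat\vartheta=\frac{\int\vartheta\,e^{-\mathcal L_n(\vartheta)}\,\mathrm d\vartheta}{\int e^{-\mathcal L_n(\vartheta)}\,\mathrm d\vartheta}.\tag{6}$$

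With the check function $\rho_\tau$, differentiation shows that

$$\ell_i(y)=\text{const}+\int\rho_{F_i(c)}(y-c)\,\ell_i''(c)\,\mathrm dc.$$

So $\mathcal L_n$ is a WCQR criterion with nonnegative weights. It differs from that of [5] in using a continuum of levels, known quantiles, and weights that vary with the observation. We take the mean of $e^{-\mathcal L_n}$ instead of the minimizer of $\mathcal L_n$.

## 3 Assumptions and theoretical results

The letters $c$ and $C$ denote positive absolute constants unless stated otherwise. We use two assumptions.

(A1) The errors are independent and have a known log-concave density $f$.

(A2) The vectors $x_i$ are fixed and nonzero, and $M_0+\sum_ix_ix_i^{\mathrm T}$ is positive definite.

**Remark 1.** Assumption A1 covers the normal, Laplace, exponential and uniform laws, and gamma and Weibull laws with shape at least one. It excludes the $t$, $F$ and log-normal laws used in the simulations of [5]. Assumption A2 is identifiability, since zero rows may be deleted.

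**Theorem 3.1.** *Under A1 and A2, equations (4) have a unique solution. For every $Q\succeq0$,*

$$\frac{c}{\log(2d)}\operatorname{tr}(QM^{-1})\le R(Q)\le C\log(2d)\operatorname{tr}(QM^{-1}).\tag{7}$$

*The estimator (6) satisfies the upper bound for all $Q$ simultaneously.*

**Theorem 3.2.** *Assume A1 and A2.*

(i) *Suppose that $\Phi(t)/\Phi(t')\le C_0(t/t')^\alpha$ for $0<t\le t'\le\sigma$, where $\alpha>1$. Then $R(Q)\ge c(\alpha,C_0)\operatorname{tr}(QM^{-1})$.*

(ii) *If the errors are exponential and $M_0=0$, then $R(Q)\le C\operatorname{tr}(QM^{-1})$.*

(iii) *For exponential errors and every $d\ge2$, there are a design with $M_0=0$ and a vector $v\ne0$ such that $R(v)\le Cv^{\mathrm T}M^{-1}v/\log(2d)$.*

The order in (ii) is attained by the identity design.

**Corollary 3.3.** *Assume A1, A2 and $M_0=0$.*

(i) *Suppose that $\mathcal I(t)\asymp t^{\alpha-2}$ on $(0,\sigma]$, where $1\le\alpha\le2$. Let $\omega_i$ be the $\ell_\alpha$ Lewis weights, defined by*

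$$L=\sum_i\omega_i^{1-2/\alpha}x_ix_i^{\mathrm T},\qquad\omega_i^{2/\alpha}=x_i^{\mathrm T}L^{-1}x_i.$$

*Then Theorems 3.1 and 3.2 give the same risk bounds with $L$ in place of $M$, with constants depending on $f$.*

(ii) *Let $S=\sum_ix_ix_i^{\mathrm T}$, and suppose that every leverage $x_i^{\mathrm T}S^{-1}x_i$ is within a factor $\kappa$ of $d/n$. Let $\delta$ solve $\Phi(\delta)=d/n$. Then $R(v)$ is within a factor $C\kappa\log(2d)$ of $v^{\mathrm T}S^{-1}v/\mathcal I(\delta)$.*

**Remark 2.** The hypothesis of Corollary 3.3(i) holds with $\alpha=1$ for exponential and uniform errors. It holds for gamma and Weibull errors of shape $\alpha\in[1,2)$. It holds with $\alpha=2$ when the Fisher information is finite, and then $L=S$. For $\alpha<2$ and the designs in (ii), the optimal variance is that of least squares multiplied by $(d/n)^{2/\alpha-1}$, up to the stated factors. Nuisance coefficients therefore change the rate even when their columns are orthogonal to the column of interest.

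## 4 Computational issues

Equations (4) can be solved by the iteration used for Lewis weights in [19].

**Step 1.** Set $t_i=\sigma$ for all $i$.

**Step 2.** Form $M'=M_0+\sum_i\mathcal I(t_i)x_ix_i^{\mathrm T}$.

**Step 3.** Replace $t_i$ by $\{x_i^{\mathrm T}(M')^{-1}x_i\}^{1/2}$ and return to Step 2.

The second part of the next result allows $M$ to be found, up to constants, by checking a guess.

**Proposition 4.1.** *Assume A1 and A2. The iterates decrease to $r_i$. Moreover, let $t_i>0$ be arbitrary, let $M'$ be as in Step 2, and let $\kappa\ge1$.*

(i) *If $x_i^{\mathrm T}(M')^{-1}x_i\le\kappa t_i^2$ for all $i$, then $M\succeq M'/(16\kappa)$.*

(ii) *If $x_i^{\mathrm T}(M')^{-1}x_i\ge t_i^2/\kappa$ for all $i$, then $M\preceq16\kappa M'$.*

Corollary 3.3 follows by taking $t_i=\sigma\omega_i^{1/\alpha}$ and $t_i=\delta$, respectively.

## 5 Examples

Both examples have standard exponential errors, so $\sigma=1$ and $\mathcal I(t)\asymp1/t$ on $(0,1]$.

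**Example 1.** Several groups share a scalar coefficient $\theta$. Group $g$ has $n_g$ observations and $d_g\ge1$ nuisance coefficients of its own. Within each group, the $d_g+1$ columns are orthogonal and have entries $\pm1$.

Take $t_i=d_g/n_g$ in group $g$. Then $M'$ is diagonal. Its entry for $\theta$ is of order $\sum_gn_g^2/d_g$, and its entries for group $g$ are of order $n_g^2/d_g$. Hence $x_i^{\mathrm T}(M')^{-1}x_i\asymp t_i^2$, and the minimax risk for $\theta$ lies between $c/\log(2d)$ and $C$ times

$$\Big(\sum_gn_g^2/d_g\Big)^{-1}.$$

For one group this is of order $d/n^2$, whereas least squares gives $1/n$.

Two-point bounds cannot detect this order. Parameters differing by $\Delta$ have Hellinger affinity $\exp(-\sum_i|x_i^{\mathrm T}\Delta|/2)$. Their values of $\theta$ differ by at most $n^{-1}\sum_i|x_i^{\mathrm T}\Delta|$. So such bounds are $O(n^{-2})$, and miss a factor of at least $cd/\log(2d)$.

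**Example 2 (proof of Theorem 3.2(iii)).** Let $N=d-1$ and observe

$$Y_{j1}=\theta+\gamma_j+\varepsilon_{j1},\qquad Y_{j2}=\theta-\gamma_j+\varepsilon_{j2},\qquad j=1,\dots,N.$$

All leverages equal $d/n>1/2$. By Proposition 4.1, $M\asymp S$, so the formula for $\theta$ is of order $1/N$.

The sums $Y_{j1}+Y_{j2}$ have location $2\theta$ and gamma errors of shape two. For that law, $\mathcal I(t)\asymp1+\log(\sigma/t)$. Theorem 3.1 in dimension one shows that the sums estimate $\theta$ with risk at most $C/\{N\log(2N)\}$. This rate for densities that vanish linearly goes back to Woodroofe [20].

## 6 Application to the functional model

Return to model (1), with arbitrary fixed curves and a matrix $(Z_1,\dots,Z_n)$ of rank $p$. Let $\theta$ be unrestricted, and let $\beta$ be centred Gaussian with known trace-class covariance $\Gamma$. Write $\beta=\Gamma^{1/2}\zeta$ with $\zeta$ isonormal, and put $x_i=(Z_i,\Gamma^{1/2}X_i)$.

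The data depend on $\zeta$ only through its projection on the span of the $\Gamma^{1/2}X_i$. This is model (2) with $d\le n+p\le2n$. The remaining part of $\zeta$ is independent of the data. It contributes the same amount to the risk and to the formula in (7). Hence Theorem 3.1 applies without truncation, with $\log(4n)$ in place of $\log(2d)$.

The next result evaluates the formula for random curves whose scores may be dependent.

**Corollary 6.1.** *Assume A1. Let $(Z_i,X_i)$ be independent copies of $(Z,X)$, with $p$ fixed. Suppose that:*

- *$X=\sum_j\lambda_j^{1/2}U_j\phi_j$, with orthonormal $\phi_j$, centred uncorrelated scores of variance one, and $\lambda_j\asymp j^{-a}$ for some $a>1$;*
- *for some $\kappa$, almost surely $k/\kappa\le\sum_{j\le k}U_j^2\le\kappa k$ for all $k\ge\kappa$;*
- *$Z$ is bounded, and its residual after linear projection on the scores has a nonsingular second-moment matrix;*
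- *$\beta=\sum_j\gamma_j\phi_j$, with the known prior of independent $\gamma_j\sim N(0,j^{-2b})$, where $b>1/2$.*

*Let $m$ solve $m=n\Phi(m^{-(a+2b-1)/2})$. With probability tending to one, the optimal squared-norm risks for $\theta$ and $\beta$, given the covariates, are within a factor $C\log n$ of $m^{-(a+2b)}$ and $m^{-(2b-1)}$, respectively. Here $C$ depends on the constants in the assumptions.*

If $\mathcal I(t)\asymp t^{\alpha-2}$, then $m\asymp n^{2/\{\alpha(a+2b-1)+2\}}$. The case $\alpha=2$ gives the orders $n^{-1}$ and $n^{-(2b-1)/(a+2b)}$ stated in [5]. For exponential errors the orders are

$$n^{-2(a+2b)/(a+2b+1)}\qquad\text{and}\qquad n^{-2(2b-1)/(a+2b+1)}.$$

## 7 Conclusion

For known log-concave errors, the matrix in (4) determines every quadratic risk in every full-rank design, up to a logarithmic factor. Example 2 shows that this formula cannot hold up to absolute constants.

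We have not proved adaptation to an unknown density. For the untruncated model, our risk is averaged over a Gaussian prior and is not a worst case over a smoothness class. We also do not know whether the logarithm in the upper bound can be removed for all log-concave laws.

## Appendix

### A Existence, uniqueness and proof of Proposition 4.1

Write $s_i=s(F(\varepsilon_i))$ and $\pi(t)=P(s_1\le t)$. For $t\le\sigma$,

$$\Phi(t)=E\min(1,t^2/s_1^2)\ge\pi(t).$$

**Lemma A.1.**

(a) *$s\le\sigma$, and $P(|\varepsilon_1-c_{1/2}|>x)\le e^{-x/\sigma}$.*

(b) *$\pi(t)/t\le2\pi(t')/t'$ for $t\le t'\le\sigma$.*

(c) *$\mathcal I$ is continuous and nonincreasing, $\Phi$ is strictly increasing, and $t\mathcal I(t)\le4t'\mathcal I(t')$ for all $t\le t'$. In particular, $\Phi(t)\le4t/\sigma$ for $t\le\sigma$.*

*Proof.* The function $\varphi(\tau)=f(c_\tau)$ is positive and concave on $(0,1)$, because $\varphi'(F(x))=f'(x)/f(x)$. Hence $\varphi(\tau)/\tau$ is nonincreasing, $\varphi(\tau)/(1-\tau)$ is nondecreasing, and

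$$|\varphi'(\tau)|\le1/s(\tau)\quad\text{almost everywhere}.\tag{A.1}$$

Thus $s$ is nondecreasing on $(0,1/2]$ and nonincreasing on $[1/2,1)$. Both tail hazard rates are at least $1/\sigma$, which proves (a).

For $\tau\le\tau'\le1/2$ we have $\varphi(\tau)\le2\varphi(\tau')$, so $s(\tau)/s(\tau')\ge\tau/(2\tau')$. Apply this to the right endpoints of the intervals $\{\tau\le1/2:s(\tau)\le t\}$ and $\{\tau\le1/2:s(\tau)\le t'\}$, if the first is nonempty. The value of $s$ at the second endpoint is $t'$. The same argument in the upper tail gives (b).

For $t\le t'\le\sigma$, use $\Phi(t)=\int_0^1\pi(t/\sqrt y)\,\mathrm dy$. On $y\ge(t'/\sigma)^2$, apply (b). On the remaining interval, $\pi(t'/\sqrt y)=1$ and $\pi(t/\sqrt y)\le2t/(\sigma\sqrt y)$. The last bound integrates to $4(t/t')(t'/\sigma)^2$. Therefore $\Phi(t)\le4(t/t')\Phi(t')$. The extension beyond $\sigma$ and the other claims follow from the definition. ∎

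*Existence.* The map in Steps 2 and 3 is continuous and nondecreasing in each coordinate. Its first application gives $t_i\le\sigma$, so the iterates decrease.

Let $M_1=M_0+\sigma^{-2}\sum_ix_ix_i^{\mathrm T}$. If all $t_j\ge\eta$, where $\eta\le\sigma$, then $M'\preceq(4\sigma/\eta)M_1$. The updated values satisfy $t_i^2\ge\eta\,x_i^{\mathrm T}M_1^{-1}x_i/(4\sigma)$, which is at least $\eta^2$ for small $\eta$. So the iterates have a positive limit, and it solves (4).

*Uniqueness.* Let $(M,r)$ and $(\tilde M,\tilde r)$ be solutions, and suppose that $\varrho=\max_ir_i/\tilde r_i>1$. Then

$$\mathcal I(r_j)\ge\mathcal I(\varrho\tilde r_j)>\varrho^{-2}\mathcal I(\tilde r_j).$$

Hence $M\succ\varrho^{-2}\tilde M$, so $r_i<\varrho\tilde r_i$ for all $i$. This is a contradiction, and symmetry gives $r=\tilde r$.

*Comparison.* Put $\varrho=\max(1,\max_ir_i/t_i)$. By Lemma A.1(c), $M\succeq M'/(4\varrho)$. Under the hypothesis of Proposition 4.1(i), $r_i^2\le4\varrho\kappa t_i^2$. Thus $\varrho\le4\kappa$, which proves (i). For (ii), exchange the roles of $r_i$ and $t_i$. ∎

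In Appendices B–D we change coordinates so that $M=I$. Then $x_i=r_iu_i$ with unit vectors $u_i$, and

$$M_0+\sum_iw_iu_iu_i^{\mathrm T}=I.\tag{A.2}$$

### B Proof of the lower bound in Theorem 3.1

**Step 1: reduction to a regular model.** We reveal a label for each error so that, given the label, the error has finite Fisher information.

Let $T(x)=\log(2F(x))$ below the median and $T(x)=-\log(2\{1-F(x)\})$ above it. Then $T'(x)=1/s(F(x))$, and $T(\varepsilon_i)$ has density $e^{-|y|}/2$. By (A.1), $|f'/f|\le T'$, and $\log T'$ is 2-Lipschitz as a function of $T$.

Reveal $\Lambda_i=T(\varepsilon_i)+\zeta_i$, where the $\zeta_i$ are independent with density $k(z)=\cos^2(\pi z/2)$ on $[-1,1]$. Given $\Lambda_i$, the error has a Lipschitz density with compact support, proportional to $f(x)k(\Lambda_i-T(x))$. Its score is bounded in absolute value by

$$T'(x)\{1+|k'/k|(\Lambda_i-T(x))\}.$$

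On this support, $T'$ varies by at most a factor $e^4$. The conditional density of $\zeta_i$ is at most $e^2k$, and $\int k'^2/k<\infty$. Hence the conditional Fisher information satisfies $J_i\le Cs_i^{-2}$ almost surely.

Put independent $N(0,A^2)$ priors on the unrestricted coordinates of $\vartheta$. Conditionally on the labels, the van Trees inequality [21] bounds the mean squared error matrix below by the inverse of the prior precision plus $\sum_iJ_ix_ix_i^{\mathrm T}$. Letting $A\to\infty$ gives

$$R(Q)\ge cE\operatorname{tr}(QH^{-1}),\qquad H=M_0+\sum_is_i^{-2}x_ix_i^{\mathrm T}.\tag{B.1}$$

It remains to show that $Ev^{\mathrm T}H^{-1}v\ge c/\log(2d)$ for every unit vector $v$. Jensen's inequality is not enough, because $EH$ may be infinite.

**Step 2: separation of scales.** Let $k_i=5$ if $s_i>2^{-5}r_i$. Otherwise define $k_i\ge6$ by $2^{-k_i}r_i<s_i\le2^{1-k_i}r_i$. For $k\ge6$, Lemma A.1(b) gives $P(k_i\ge k)\le2^{2-k}w_i\le1/16$. Hence

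$$P(k_i=k\mid k_i\le k)\le q_kw_i,\qquad q_k=2^{3-k}.$$

We can generate $k_i$ by tossing independent coins with these conditional probabilities and taking the largest successful index, or 5 if there is none. Increase the success probabilities to $q_kw_i$, and call the outcomes $B_{ik}$. Let $s_i^0$ be independent of the coins, with the law of $s_i$ given $k_i=5$. In this coupling,

$$s_i^{-2}\le(s_i^0)^{-2}+r_i^{-2}\sum_{k\ge6}4^kB_{ik},\qquad E(s_i^0)^{-2}\le C\mathcal I(r_i).$$

Put $H_0=M_0+\sum_i(s_i^0)^{-2}x_ix_i^{\mathrm T}$, so that $EH_0\preceq CI$.

Enlarge the family $(w_i,u_i)$ by the eigenvalues and unit eigenvectors of $M_0$, and give the new indices coins as well. By (A.2), the enlarged family satisfies $\sum_iw_iu_iu_i^{\mathrm T}=I$, $\sum_iw_i=d$ and $w_i\le1$. Put $G_k=\sum_iB_{ik}u_iu_i^{\mathrm T}$. Then $H_0,G_6,G_7,\dots$ are independent, $EG_k=q_kI$, and

$$H\preceq H_0+\sum_{k\ge6}4^kG_k.$$

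Let $N=\lceil\log_2d\rceil+6$ and $H_*=H_0+\sum_{k=6}^N4^kG_k$. With probability at least $1-dq_N\ge7/8$, all $G_k$ with $k>N$ vanish. This event is independent of $H_*$, so

$$Ev^{\mathrm T}H^{-1}v\ge\tfrac78Ev^{\mathrm T}H_*^{-1}v.\tag{B.2}$$

**Step 3: a direction that avoids the large terms.** Define

$$y_5=v,\qquad y_k=(I-G_k)y_{k-1}\quad(6\le k\le N).$$

Since $\sum_kq_k\le1/4$, we have $Ev^{\mathrm T}y_N\ge3/4$.

Let $\mathcal T(A)=\sum_iw_i(u_i^{\mathrm T}Au_i)u_iu_i^{\mathrm T}$. This linear map preserves positive semidefiniteness and satisfies $\mathcal T(I)=I$. Independence of the coins gives, for fixed $A\succeq0$,

$$E(I-G_k)A(I-G_k)\preceq(1-q_k)^2A+q_k\mathcal T(A).\tag{B.3}$$

Taking $A=I$ shows that $E(I-G_k)^2\preceq I$. Hence $E\|y_k\|^2\le1$ and $Ey_N^{\mathrm T}H_0y_N\le C$.

We claim that

$$Ey_N^{\mathrm T}G_ky_N\le10q_k^2.\tag{B.4}$$

Fix $k$, and write $G=G_k$, $q=q_k$, $p_i=qw_i$ and $y=y_{k-1}$. Integrating out levels $N,N-1,\dots,k+1$ with (B.3) gives

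$$Ey_N^{\mathrm T}Gy_N\le Ey_k^{\mathrm T}\{G+\mathcal K(G)\}y_k,\qquad\mathcal K=\prod_{l=k+1}^N(\mathrm{Id}+q_l\mathcal T)-\mathrm{Id}.$$

The map $\mathcal K$ preserves positive semidefiniteness. Also $\mathcal K(I)=\chi I$ with $\chi\le e^q-1\le2q$, because $\sum_{l>k}q_l\le q$.

Condition on $y$, and let $G_{-j}=G-B_{jk}u_ju_j^{\mathrm T}$. When $B_{jk}=1$, the term $j$ cancels exactly, and $u_j^{\mathrm T}y_k=-u_j^{\mathrm T}G_{-j}y$. Splitting the second moment into squared mean and variance gives

$$Ey_k^{\mathrm T}Gy_k\le\sum_jp_j\Big\{(q-p_j)^2(u_j^{\mathrm T}y)^2+\sum_ip_i(u_j^{\mathrm T}u_i)^2(u_i^{\mathrm T}y)^2\Big\}\le(q^3+q^2)\|y\|^2.$$

Next put $K_j=\mathcal K(u_ju_j^{\mathrm T})$. Then $0\preceq K_j\preceq\chi I$ and $\sum_jp_jK_j=q\chi I$. Forcing $B_{jk}=1$ changes $y_k$ into

$$y^{(j)}=y_k-(1-B_{jk})(u_j^{\mathrm T}y)u_j,$$

which does not depend on $B_{jk}$. Therefore

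$$Ey_k^{\mathrm T}\mathcal K(G)y_k=\sum_jp_jE\{(y^{(j)})^{\mathrm T}K_jy^{(j)}\}\le2q\chi E\|y_k\|^2+2\chi\sum_jp_j(u_j^{\mathrm T}y)^2\le8q^2\|y\|^2.$$

Averaging over $y$ proves (B.4).

Since $4^kq_k^2=64$, we obtain $Ey_N^{\mathrm T}H_*y_N\le CN$. By the Cauchy–Schwarz inequality,

$$Ev^{\mathrm T}H_*^{-1}v\ge\frac{(Ev^{\mathrm T}y_N)^2}{Ey_N^{\mathrm T}H_*y_N}\ge\frac cN.$$

Together with (B.1) and (B.2), this proves the lower bound. ∎

### C Proof of the upper bound in Theorem 3.1

We use three standard facts.

- Marginals of log-concave functions are log-concave [22].
- For a density proportional to $e^{-U}$ with $U\in C^2$ and $\nabla^2U\succ0$, the Brascamp–Lieb inequality [22] states that $\operatorname{Var}g\le E\{\nabla g^{\mathrm T}(\nabla^2U)^{-1}\nabla g\}$.
- On the line, a Gaussian law multiplied by a log-concave function and normalized is a nondecreasing 1-Lipschitz image of that Gaussian law [23].

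Let $e^{-\ell}$ be the density of $\tilde\varepsilon=\varepsilon+\nu\xi$, and put $D=\ell''(\tilde\varepsilon)$. Differentiation gives

$$\ell''(y)=\nu^{-2}-\nu^{-4}\operatorname{Var}(\varepsilon\mid\tilde\varepsilon=y).\tag{C.1}$$

By the third fact, $0<\ell''\le\nu^{-2}$. The first inequality is strict because the Lipschitz map can be a translation only if $f$ is log-affine on the whole line. Integration by parts shows that $ED$ is the Fisher information of $\tilde\varepsilon$.

**Lemma C.1.** *There are absolute constants $c_1,a_0>0$ such that:*

(a) *$\nu^2ED\ge c_1\min\{\Phi(\nu),1\}$ for all $\nu>0$;*

(b) *$P(\nu^2D<1/2)\le3e^{-a/32}$ if $\nu^2=a\sigma^2$ and $a\ge a_0$.*

*Proof.* (a) Let $\tilde F$ and $\tilde f$ be the distribution function and density of $\tilde\varepsilon$. Put $h=f/F$ and $\tilde h=\tilde f/\tilde F$. The function $h$ is nonincreasing; set $h=\infty$ to the left of the support.

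Hardy's inequality states that $\int_0^1\{\psi(\tau)/\tau\}^2\mathrm d\tau\le4\int_0^1\psi'^2$ when $\psi(0)=0$. Applied to $\psi=\tilde f\circ\tilde F^{-1}$, it gives $E\tilde h(\tilde\varepsilon)^2\le4ED$.

Fix $x$. Let $P_x$ be the standard normal law of $\xi$ reweighted by $F(x-\nu\xi)$. It has variance at most one, since $F$ is log-concave. Integration by parts gives

$$\tilde h(x)=E_xh(x-\nu\xi)=-E_x\xi/\nu.$$

If $\tilde h(x)<1/\nu$, then $E_x\xi>-1$. Chebyshev's inequality then gives $P_x(\xi\ge-3)\ge3/4$. Hence in all cases

$$\tilde h(x)\ge\min\{1/\nu,\ \tfrac34h(x+3\nu)\}.$$

On the event $\xi\le-3$ we have $\tilde\varepsilon+3\nu\le\varepsilon$. It follows that $ED\ge cE\min\{\nu^{-2},h(\varepsilon)^2\}$. The same holds with $f/(1-F)$ in place of $h$. Since $1/s$ is the larger of these two rates, (a) follows.

(b) Take the median to be zero and $\nu\ge\sigma$. For $|y|\le\nu^2/(2\sigma)$, Lemma A.1(a) gives

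$$E(\varepsilon^2\mid\tilde\varepsilon=y)\le\frac{E\{\varepsilon^2e^{|\varepsilon|/(2\sigma)}\}}{e^{-1}P(|\varepsilon|\le\sigma)}\le C\sigma^2.$$

By (C.1), $\nu^2\ell''(y)\ge1/2$ for these $y$ once $a\ge a_0$. Finally,

$$P(|\tilde\varepsilon|>a\sigma/2)\le e^{-a/4}+2e^{-a/32}.\qquad∎$$

The Pitman estimator is the posterior mean under Lebesgue measure. The next lemma bounds its mean squared error using only an event of constant probability.

**Lemma C.2.** *Consider a linear model of full column rank with independent errors $\varepsilon_i$ having densities $e^{-\ell_i}$. Suppose that each $\ell_i''$ is continuous, positive and bounded. Put $H=\sum_i\ell_i''(\varepsilon_i)x_ix_i^{\mathrm T}$. If $P(v^{\mathrm T}H^{-1}v\le A)\ge3/4$, then the Pitman estimator of $v^{\mathrm T}\vartheta$ has mean squared error at most $CA$.*

*Proof.* Let $v\ne0$. Let $e$ be the least squares residual, let $\Delta$ be the least squares estimation error, and put $t=v^{\mathrm T}\Delta$. The Pitman estimator has error $t-E(t\mid e)$, so its risk is $E\operatorname{Var}(t\mid e)$.

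The pair $(e,t)$ has a density $e^{-W(e,t)}$ with $W$ convex. It is obtained by integrating $e^{-U}$, where $U=\sum_i\ell_i(\varepsilon_i)$, over the other $d-1$ coordinates $y$ of $\Delta$. Differentiating twice and applying the Brascamp–Lieb inequality in $y$ gives

$$W_{tt}=E(U_{tt}\mid e,t)-\operatorname{Var}(U_t\mid e,t)\ge E(U_{tt}-U_{ty}U_{yy}^{-1}U_{yt}\mid e,t).$$

The Schur complement on the right equals $(v^{\mathrm T}H^{-1}v)^{-1}$. With probability at least $1/2$, the event in the hypothesis has conditional probability at least $1/2$ given $(e,t)$. Thus

$$P\{W_{tt}\ge1/(2A)\}\ge1/2.\tag{C.2}$$

Let $z=W(e,t)+E_0$, where $E_0$ is an independent standard exponential variable. Then $(e,t,z)$ has the log-concave density $e^{-z}1\{W(e,t)\le z\}$. Given $(e,z)$, the variable $t$ is uniform on the interval $\{t:W(e,t)\le z\}$. Call its length $\omega(e,z)$.

Let $t_0(e)$ minimize $W(e,\cdot)$, and let $W_0(e)$ be the minimum. The interval contains $t_0$, so the risk is at most $E\omega^2$. By convexity and integration by parts,

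$$E(W-W_0\mid e)\le E\{(t-t_0)W_t\mid e\}=1.$$

Hence $E(z-W_0)\le2$.

Remove a length $\omega/16$ from each end of the interval. On the remaining part, convexity gives $|W_t|\le16(z-W_0)/\omega$. The integral of $W_{tt}$ over that part is therefore at most $32(z-W_0)/\omega$. Markov's inequality yields

$$P\{W_{tt}\ge1/(2A)\mid e,z\}\le\frac18+\frac{64A(z-W_0)}{\omega^2}.$$

With $x_0=32\sqrt A$, (C.2) now gives

$$\frac12\le\frac18+P(\omega\le x_0)+\frac{128A}{x_0^2},$$

so $P(\omega>x_0)\le3/4$.

Finally, $\omega$ is concave on its domain, since it is the length of the sections of a convex set. Thus $x\mapsto P(\omega>x)$ is a marginal of a log-concave function and is log-concave. Consequently $P(\omega>jx_0)\le(3/4)^j$ for $j\ge1$, and $E\omega^2\le CA$. ∎

*Completion of the proof.* Let $D_i=\ell_i''(\varepsilon_i+\nu_i\xi_i)$ and $B=C_2K$. We choose the constants in (5) so that

$$g_i:=-\log E\exp(-B^2r_i^2D_i)\ge Kw_i\qquad\text{for all }i.\tag{C.3}$$

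Take $c_0=c_1/2$. If $Kw_i\le c_0$, then $B^2r_i^2D_i=\nu_i^2D_i\le1$. Lemmas C.1(a) and A.1(c) give

$$g_i\ge\tfrac12\nu_i^2ED_i\ge\tfrac{c_1}2\min(Bw_i/4,1)\ge Kw_i,$$

provided that $C_2\ge\max(1,8/c_1)$.

If $Kw_i>c_0$, take $C_1$ so large that Lemma C.1(b) gives $P(\nu_i^2D_i<1/2)\le\frac12e^{-Kw_i}$. Since $r_i\ge\sigma w_i/4$,

$$\frac{B^2r_i^2}{2\nu_i^2}\ge\frac{C_2^2Kw_i}{32C_1}\ge Kw_i+\log2$$

for sufficiently large $C_2$. This proves (C.3).

Put $H=M_0+\sum_iD_ix_ix_i^{\mathrm T}$. For independent symmetric matrices $V_i$ and $\lambda>0$, Theorem 3.6 of [24] gives

$$P\Big\{\lambda_{\min}\Big(\sum_iV_i\Big)\le x\Big\}\le e^{\lambda x}\operatorname{tr}\exp\Big(\sum_i\log Ee^{-\lambda V_i}\Big).$$

Take $\lambda=B^2\ge K$ and $x=K/(2B^2)$. By (C.3) and (A.2),

$$P\{\lambda_{\min}(H)\le x\}\le e^{K/2}\operatorname{tr}\exp\Big(-B^2M_0-\sum_ig_iu_iu_i^{\mathrm T}\Big)\le de^{-K/2}=\frac14.$$

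For each random coordinate of $\vartheta$ in the original parametrization, append the observation $0=\vartheta_j+(-\vartheta_j)$. Its error is standard normal. The estimator (6) is the Pitman estimator in this enlarged model, and its error depends only on the enlarged error vector. Lemma C.2 now gives

$$E\{v^{\mathrm T}(\hat\vartheta-\vartheta)\}^2\le CK\|v\|^2\qquad\text{for every }v.$$

Summing over a spectral decomposition of $Q$ completes the proof. ∎

### D Proof of Theorem 3.2(i) and (ii)

(i) In Step 2 of Appendix B, we now have

$$P(k_i\ge k)\le\Phi(2^{1-k}r_i)\le C_02^{\alpha(1-k)}w_i.$$

Take $q_k=2C_02^{\alpha(1-k)}$, and replace the initial level 6 by the first $k\ge2$ with $q_k\le1/8$. The relation $\sum_{l>k}q_l\le q_k$ still holds, so (B.4) is unchanged. Choose $N$ with $dq_N\le1/8$. Since $\sum_k4^kq_k^2<\infty$, the final bound does not depend on $N$. ∎

(ii) By rescaling, take standard exponential errors. The error of a randomized equivariant estimator equals $t$ minus a function of $e$ and independent randomness, in the notation of Lemma C.2. So the Pitman estimator is at least as good for every $v$. It therefore suffices to construct a randomized equivariant estimator for each unit vector $v$. We use the successive correction scheme of Gross [25].

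Fix $N$. Put $p_k=2^{-k}$ for $k\le N$ and $p_{N+1}=2^{-N}$, so that $\sum_kp_k=1$. Consider observations $x_i^{\mathrm T}\vartheta+\varepsilon_{ik}/p_k$, with independent standard exponential $\varepsilon_{ik}$. Their minimum over $k$ has the law of $Y_i$. Their differences from that minimum are independent of it and have a law free of $\vartheta$. They can therefore be generated equivariantly from $Y_i$.

Add normal noise of standard deviation $\nu_i/p_k$, where now $\nu_i=Br_i$ and $B\ge1$ is an absolute constant chosen below. The matrix in Lemma C.2 becomes

$$H=\sum_{k=1}^{N+1}p_k^2H_k,\qquad H_k=\sum_iD_{ik}x_ix_i^{\mathrm T}.$$

Here the $D_{ik}$ are independent, with the law of $D$ at noise level $\nu_i$.

Let $V_{ik}=\min(\nu_i^2D_{ik},1/2)$ and $\mu_i=EV_{ik}$. For exponential errors $\Phi(t)\asymp t$ on $(0,1]$. Lemma C.1 therefore gives

$$\mu_i\ge cw_i,\qquad\frac{\operatorname{Var}V_{ik}}{\mu_i^2}\le\frac{1/2-\mu_i}{\mu_i}\le\frac C{\nu_i}.$$

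For the last inequality, use part (a) when $\nu_i^2\le a_0$, and both parts otherwise.

Define $G_k=\sum_i(V_{ik}/\mu_i)w_iu_iu_i^{\mathrm T}$. Then $EG_k=I$ and $G_k\preceq CB^2H_k$. Since $w_i\le4r_i$,

$$E(I-G_k)^2\preceq\sum_i\frac{Cw_i^2}{Br_i}u_iu_i^{\mathrm T}\preceq\frac18I$$

for sufficiently large $B$.

Put $v_0=v$ and $v_k=(I-G_k)v_{k-1}$. Then $E\|v_k\|^2\le8^{-k}$ and $v=\sum_{k\le N}G_kv_{k-1}+v_N$. For positive definite matrices $A_k$, the Cauchy–Schwarz inequality gives

$$\Big(\sum y_k\Big)^{\mathrm T}\Big(\sum A_k\Big)^{-1}\Big(\sum y_k\Big)\le\sum y_k^{\mathrm T}A_k^{-1}y_k.$$

Using also $G_kH_k^{-1}G_k\preceq CB^2G_k$, we obtain

$$v^{\mathrm T}H^{-1}v\le CB^2\sum_{k=1}^N4^kv_{k-1}^{\mathrm T}G_kv_{k-1}+4^Nv_N^{\mathrm T}H_{N+1}^{-1}v_N.$$

The first term has expectation at most $C$. The second tends to zero in probability as $N\to\infty$, because $H_{N+1}$ is almost surely invertible and its law does not depend on $N$. For large $N$, Lemma C.2 applies with an absolute constant $A$. ∎

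### E Proof of Corollary 6.1

Put $\delta=m^{-(a+2b-1)/2}$, so that $n\mathcal I(\delta)=m^{a+2b}$. We have $m\to\infty$. Lemma A.1(c) gives $m=O(n^{2/(a+2b+1)})$, and hence $m\log n/n\to0$.

In the coordinates of Section 6, $x=(Z,(\lambda_j^{1/2}j^{-b}U_j)_j)$. The second-moment operator of $(Z,U_1,U_2,\dots)$ is bounded and boundedly invertible. Therefore

$$\bar M:=M_0+n\mathcal I(\delta)E(x\otimes x)\asymp\operatorname{diag}\big(m^{a+2b}I_p,\ \{1+(m/j)^{a+2b}\}_j\big).$$

Summing over dyadic blocks and using the condition on the scores, we get, almost surely,

$$\langle x,\bar M^{-1}x\rangle\asymp m^{-(a+2b)}\Big[\|Z\|^2+\sum_jU_j^2\min\{1,(m/j)^{a+2b}\}\Big]\asymp\delta^2.$$

Let $M'=M_0+\mathcal I(\delta)\sum_ix_i\otimes x_i$. The operator $\bar M^{-1/2}(M'-\bar M)\bar M^{-1/2}$ is a sum of independent centred terms of norm $O(m/n)$. Its variance operator has norm $O(m/n)$ and trace $O(m^2/n)$. The operator Bernstein inequality [26] bounds the probability that its norm exceeds $1/2$ by $Cm\exp(-cn/m)$, which tends to zero.

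Outside that event, Proposition 4.1 with $t_i=\delta$ gives $M\asymp M'\asymp\bar M$. The formula in (7) is then of order $m^{-(a+2b)}$ for $\theta$. For $\beta$ it is of order

$$\sum_j\frac{j^{-2b}}{1+(m/j)^{a+2b}}\asymp m^{-(2b-1)}.$$

Theorem 3.1 completes the proof. ∎
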